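# Scheduler Control of Stochastic Gradient Descent in Shared Memory without Fetch&Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of lock-free stochastic gradient descent (SGD) usually assume that updates are applied by atomic fetch&add. Alistarh, De Sa and Konstantinov remarked that this assumption seems necessary, because a delayed thread could otherwise erase the work of the others. We show that without it the scheduler can do much more than erase work, even when delays are bounded and it never sees the gradient noise.

Our main results concern smooth strongly convex objectives, dense updates, a non-optimal starting point, and sufficiently small non-increasing learning rates. Suppose first that each increment is a read followed by a write. Then on *every* such objective, for non-summable rates, three threads diverge in mean square under a schedule of interval contention four. On every irreducible quadratic, four threads let the scheduler put the final model arbitrarily close to any point it chooses. Suppose instead that each thread writes back its updated view. Then the points that can be forced with four or more threads form exactly the smallest closed box that contains the starting point and is invariant under gradient flow. Finally, non-atomic increments do converge, in the limit of small constant learning rates, if both delays and periods of uninterrupted contention on a coordinate are bounded.

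## 1 Introduction

**Background.** SGD minimizes a function $f:\mathbb R^d\to\mathbb R$ by repeatedly subtracting a small multiple of a noisy gradient from a model $x$. In its lock-free version [12], $n$ threads share one copy $X$ of the model. Each thread reads $X$ entry by entry, computes a gradient $g$ at the resulting view $v$, and updates $X$ entry by entry.

**Parallel SGD.** Alistarh, De Sa and Konstantinov [1] studied this algorithm against an adversarial scheduler. They bounded the cost of asynchrony in terms of the interval contention $\tau_{\max}$, and showed that a smaller learning rate offsets stale gradients. In the parameter-server model, later work replaced the maximum delay by the number of workers [8, 11, 16].

All of these results rely on updates being *added* atomically. There are two natural ways to do without this. A thread can *overwrite* $X[i]$ with $v[i]-\alpha g[i]$. Or it can perform a *racy increment*, which is a read followed by a write, as the unsynchronized statement `X[i] -= alpha*g[i]` does.

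The reason offered in [1] for requiring fetch&add is that a delayed thread might reset the model. This suggests that the damage is lost progress, which bounded delays and small learning rates would contain. We ask what the damage really is.

**Contribution.** Let $f$ be smooth and strongly convex, with minimizer $x^*$, and let the starting point be $x_0\ne x^*$. Every iteration updates every coordinate. Informally, a point is *forceable* if, in long enough runs with small enough learning rates, some schedule leaves the final model arbitrarily close to it. The schedule may not depend on the noise, and its delays must stay bounded as the learning rates shrink. With fetch&add, only $x^*$ is forceable. Without it, we prove the following.

- **Racy increments can diverge on every objective.** Three threads and $\tau_{\max}\le4$ suffice for divergence in mean square. This holds for every non-increasing, non-summable sequence of learning rates whose first term is small enough (Theorem 11).
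- **With racy increments, the scheduler chooses the model.** With $n\ge3$ threads, it can force arbitrary values on any $n-2$ coordinates in which $x_0$ differs from $x^*$. If $f$ is quadratic with an irreducible Hessian, four threads can force every point of $\mathbb R^d$ (Theorem 12).
- **Overwrites have an exact characterization.** For every $n\ge4$, the forceable points form the smallest closed box that contains $x_0$ and is invariant under gradient flow (Theorem 8). For an irreducible quadratic, a spectral test decides whether this box is bounded or is all of $\mathbb R^d$ (Corollary 9).
- **A second contention bound restores convergence.** Racy increments converge in the limit of small constant learning rates if we also bound how long a coordinate can continuously have a write pending (Theorem 14).

Thus, once fetch&add is removed, bounded interval contention and small learning rates are not enough for convergence.

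**Techniques and Related Work.** A thread that is about to write is a piece of hidden storage. Threads can hand its contents to one another, so the storage persists although no iteration lasts long. This lets the scheduler run several histories of a coordinate side by side. We describe its options by a small set of moves, and then solve the resulting control problem.

The closest earlier work is the classical theory of asynchronous iterations. Chazan and Miranker [3] proved that a linear iteration with matrix $M$ converges under all chaotic schedules exactly when $|M|$ has spectral radius below one. Invariant boxes are the standard sufficient condition in the nonlinear case [2], and Tsitsiklis [14] studied converses. The danger of using an outdated value of the coordinate being updated is also known [2, Chapter 7].

In that theory each coordinate has its own view, and there is no small limit on how many old values are in use at once. Our box upper bound and the spectral threshold come from it. What is new for overwrites is that four threads, sweeping all coordinates in a fixed order, attain the entire box in any dimension. Racy increments are not confined by boxes at all.

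Analyses of lock-free SGD such as [1, 6, 10, 12] assume atomic updates, and [10] reports experimentally that atomicity matters. Zhao, Zhang and Li [15] allow lost updates, but assume that every view is a delayed version of a single sequence of iterates. Our schedules show that this does not follow from bounded interval contention. Sanchez Vicarte et al. [13] demonstrated scheduling attacks on asynchronous training experimentally.

We use three standard tools: the ODE method [9], a Chetaev function [4], and the enlargement of a control system by limits of its moves [7]. The instability in Section 5 resembles the parasitic mode of the leapfrog method [5].

## 2 Model

**Asynchronous Shared Memory.** There are $n$ threads, communicating through sequentially consistent registers that hold real numbers. Individual reads and writes are atomic.

**The Adversarial Scheduler.** A *schedule* is a fixed sequence of thread identifiers, which determines who takes each step. It may depend on $f$, on $x_0$ and on the learning rates, but not on the gradient noise. This *oblivious* adversary is weaker than the one in [1]. Every iteration that starts must finish.

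**Contention Bound.** We write $\tau_{\max}$ for the largest number of other iterations that overlap any single iteration.

## 3 Background on Stochastic Gradient Descent

Unless stated otherwise, we assume the following.

- The function $f$ is $c$-strongly convex, with minimizer $x^*$.
- The gradient $\nabla f$ is $L$-Lipschitz.
- Given the past, a stochastic gradient $g$ drawn at $v$ has mean $\nabla f(v)$ and satisfies $\mathbb E\|g-\nabla f(v)\|^2\le\sigma^2$. We allow $\sigma=0$.

The learning rates satisfy $\alpha=\alpha_0\ge\alpha_1\ge\dots>0$. The *horizon* of a run of $T$ iterations is $\Lambda=\sum_{k<T}\alpha_k$.

Let $\Phi_s$ be the time-$s$ map of the gradient flow $\dot x=-\nabla f(x)$. Then $\Phi_s(x)\to x^*$ for every $x$.

A *box* is a product of nonempty closed intervals, possibly unbounded. It is *invariant* if every $\Phi_s$ with $s\ge0$ maps it into itself. Let $B(x_0)$ be the intersection of all invariant boxes containing $x_0$. This is itself an invariant box.

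**Lemma 1.** *For a box $B$, the following are equivalent:*

1. *$B$ is invariant.*
2. *For every $i$, we have $\partial_if\ge0$ on the upper $i$th face and $\partial_if\le0$ on the lower $i$th face, whenever these faces exist.*
3. *For all $x\in B$ and $0\le\beta\le1/L$, we have $x-\beta\nabla f(x)\in B$.*

*Proof.* If (2) fails at a point, the flow from that point leaves $B$. Assume (2). The quantity $x_i-\beta\partial_if(x)$ is non-decreasing in $x_i$, so moving $x_i$ to either endpoint of its interval gives (3). Finally, (3) implies (1) by convergence of Euler's method. ∎

## 4 Lock-Free SGD without Fetch&Add

**Algorithm 1.** Initially $X=x_0$. Each thread repeats the following.

1. Take the next index $k$ from a shared counter, and stop if $k\ge T$.
2. For $i=1,\dots,d$, read $v_k[i]\leftarrow X[i]$.
3. Draw a stochastic gradient $g_k$ at $v_k$, and set $\Delta_k=-\alpha_kg_k$.
4. For $i=1,\dots,d$, update $X[i]$ by one fixed rule:
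   - **fetch&add:** atomically add $\Delta_k[i]$ to $X[i]$;
   - **overwrite:** write $v_k[i]+\Delta_k[i]$ to $X[i]$;
   - **racy increment:** *re-read* $r\leftarrow X[i]$, then write $r+\Delta_k[i]$ to $X[i]$.

The counter only assigns learning rates and ends the run. The output $X_{\rm out}$ is the content of $X$ after all iterations finish.

**Definition 2.** A point $y$ is *forceable* with $n$ threads if, for every $\epsilon>0$ and every sufficiently large $\Lambda$, there exist $\tau$ and $\bar\alpha>0$ with the following property. For every sequence of learning rates with horizon $\Lambda$ and $\alpha\le\bar\alpha$, some schedule with $\tau_{\max}\le\tau$ achieves
$$\mathbb E\|X_{\rm out}-y\|^2\le\epsilon^2.$$
We write $\mathcal F_n$ for the set of forceable points. Forcing values on a subset of the coordinates is defined in the same way.

The set $\mathcal F_n$ is closed. The bound $\tau$ may depend on the problem, $y$, $\epsilon$ and $\Lambda$, but not on $T$ or on the individual rates.

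## 5 Divergence via a Three-Thread Pipeline

**Setup.** We start with racy increments and the objective used for the slowdown bound in [1], namely $f(x)=x^2/2$. The learning rate is a constant $\alpha>0$, and $x_0\ne0$.

**Adversarial Strategy.** For later use we describe the schedule in any dimension. Fix a coordinate $j$, and cut iteration $k$ into three uninterrupted segments:

- $\mathsf{View}_k$ consists of lines 1–3.
- $\mathsf{Read}_k$ updates the coordinates before $j$ and re-reads $X[j]$.
- $\mathsf{Write}_k$ writes $X[j]$ and updates the coordinates after $j$.

The *pipeline* executes $\mathsf{View}_0,\mathsf{Read}_0,\mathsf{View}_1,\mathsf{Read}_1,\mathsf{View}_2$, followed by
$$\mathsf{Write}_k,\ \mathsf{Read}_{k+2},\ \mathsf{View}_{k+3}\qquad\text{for }k=0,1,2,\dots$$
Iteration $k$ runs on thread $k\bmod3$ and overlaps at most four others. No update to a coordinate other than $j$ is lost.

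Let $w_k$ be the value that iteration $k$ writes to $X[j]$. For $k<0$, let $w_k$ be the initial value. Then
$$v_k[j]=w_{k-3},\qquad w_k=w_{k-2}+\Delta_k[j].\tag{1}$$
So the even and odd writes form two separate chains, and *each chain is corrected by the gradient of the other*.

**Analysis.** In our example the means $m_k=\mathbb Ew_k$ satisfy $m_k=m_{k-2}-\alpha m_{k-3}$. The polynomial $t^3-t+\alpha$ is positive at $-1$, so it has a root $\lambda<-1$. Factor it as $(t-\lambda)(t^2+pt+q)$.

The sequence $u_k=m_{k+2}+pm_{k+1}+qm_k$ then satisfies $u_{k+1}=\lambda u_k$. Its first term is
$$u_{-3}=(1+p+q)x_0=\frac{\alpha x_0}{1-\lambda}\ne0.$$
This proves the following.

**Theorem 3.** *For $f(x)=x^2/2$, every $x_0\neq0$ and every constant learning rate $\alpha>0$, racy increments under the pipeline satisfy $\limsup_k|\mathbb Ew_k|^{1/k}>1$.*

The threads need not have different speeds. For $d=1$, let iteration $k$ take its four shared-memory steps at times $4k$, $4k+5$, $4k+10$ and $4k+15$. This also gives (1). After a staggered start, it is strict round-robin on five threads.

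## 6 The Forceable Models in Asynchronous Shared Memory

### 6.1 Preliminaries

**Removing the Noise.** Number the iterations in the order in which they draw their gradients. In all schedules that we construct, this is also the order of the counter.

A *partial sum* is a vector $x_0+\sum_lD_l\Delta_l$, where the $D_l$ are diagonal $0/1$ matrices determined by the schedule. Under all three rules, a written value is an earlier value plus one new increment. Hence the output is a partial sum, and $v_k$ is a partial sum involving only indices $l<k$.

The next two lemmas are proved in the Appendix.

**Lemma 4.** *Fix a rule, a schedule and a horizon $\Lambda$. In the execution with exact gradients, all gradients have norm at most $G=\|\nabla f(x_0)\|e^{L\Lambda}$. Each partial sum differs from its value in that execution by at most $\sigma\sqrt{\alpha\Lambda}\,e^{L\Lambda}$ in root mean square.*

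**Lemma 5.** *Let $F_0,F_1,\dots$ be a periodic sequence of Lipschitz vector fields with average $\bar F$, and let $\dot z=\bar F(z)$. Suppose that*
$$z_{k+1}=z_k+\beta_kF_k(z_k)+\eta_k,$$
*where $0<\beta_k\le\alpha$ and $t_k=\sum_{l<k}\beta_l\le\Lambda$. If the period exceeds one, suppose also that $\beta_k$ is non-increasing. Then*
$$\|z_k-z(t_k)\|\le C\Big(\|z_0-z(0)\|+\alpha+\sum_{l<k}\|\eta_l\|\Big),$$
*where $C$ depends only on the fields, $z(0)$ and $\Lambda$.*

These give the expected answer for atomic updates.

**Proposition 6.** *Under fetch&add, $\mathcal F_n=\{x^*\}$ for every $n$.*

*Proof.* With exact gradients and $\tau_{\max}\le\tau$, the view $v_k$ is within $\tau\alpha G$ of $x_0+\sum_{l<k}\Delta_l$. By Lemmas 4 and 5, the output tends to $\Phi_\Lambda(x_0)$ as $\alpha\to0$, uniformly over such schedules. This point tends to $x^*$ as $\Lambda\to\infty$. ∎

**Programs.** A *program* is a finite sequence of moves acting on a model $x$, initially $x_0$, and on some *slots*. Its output is the final value of $x$. Under both non-atomic rules there is a timed move $\mathsf{run}(s)$, which replaces $x$ by $\Phi_s(x)$ and leaves the slots unchanged.

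For **overwrites**, a slot holds a vector $h$, initially $x_0$. For any set $S$ of coordinates there are two instantaneous moves:

- $\mathsf{load}(S)$ sets $x_S\leftarrow h_S$.
- $\mathsf{store}(S)$ sets $h_S\leftarrow x_S$.

For **racy increments**, a slot is either empty or holds one value for one coordinate. All slots are empty at the start and at the end. There are three instantaneous moves:

- $\mathsf{save}(j)$ copies $x_j$ into an empty slot.
- $\mathsf{restore}$ moves a slot's value into its coordinate and empties the slot.
- $\mathsf{swap}$ exchanges a slot's value with its coordinate.

A swap followed by a restore discards a slot's value.

Racy increments also have a second timed move, $\mathsf{cross}(s)$. Suppose that a slot holds $b$ for coordinate $j$. Write $x=(a,\xi)$, where $a=x_j$ and $\xi$ collects the other coordinates. The move follows, for time $s$, the system
$$\dot a=-\tfrac12\partial_jf(b,\xi),\qquad\dot b=-\tfrac12\partial_jf(a,\xi),\qquad\dot\xi=-\tfrac12\big(\nabla_\xi f(a,\xi)+\nabla_\xi f(b,\xi)\big).\tag{2}$$

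The *duration* of a program is the total time of its timed moves. A program *fits $n$ threads* if at most $n-1$ slots are ever occupied at once, and at most $n-2$ during a cross.

**Lemma 7 (Simulation).** *Suppose that a program fits $n$ threads, and has duration $\Lambda>0$ and output $y$. For every $\epsilon>0$ there exist $\tau$ and $\bar\alpha>0$ such that the following holds. For all learning rates with horizon $\Lambda$ and $\alpha\le\bar\alpha$, some $n$-thread schedule with $\tau_{\max}\le\tau$ achieves $\mathbb E\|X_{\rm out}-y\|^2\le\epsilon^2$.*

The proof is in the Appendix. To force $y$, it therefore suffices to approximate $y$ by programs of every sufficiently large duration.

### 6.2 Overwrites

**Theorem 8.** *Under overwrites, $\mathcal F_n\subseteq B(x_0)$ for every $n$, and $\mathcal F_n=B(x_0)$ for every $n\ge4$.*

*Proof.* Take exact gradients and $\alpha\le1/L$. If all values written so far lie in the corresponding intervals of $B(x_0)$, then every view lies in $B(x_0)$. By Lemma 1, the next value written also lies in its interval. So the output is in $B(x_0)$, and Lemma 4 gives the first claim as $\alpha\to0$.

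For the converse we use three slots. We allow an extra move $\mathsf{reset}$, which sets $x\leftarrow x^*$. It is the limit of $\mathsf{run}(s)$ as $s\to\infty$, and all moves are continuous. Hence resets can be replaced, one at a time, by long runs, with an arbitrarily small change in the output.

The first two slots hold the lower and upper corners of a bounded box $B$ containing $x^*$. One reset and two stores make $B$ the smallest box $B_0$ containing $x_0$ and $x^*$.

*Visiting a point.* We can set $x$ to any $p\in B$ without changing these two slots. Treat the coordinates in turn. If $p_i=x_i^*$, reset. Otherwise, load the corner whose $i$th coordinate lies on the same side of $x_i^*$ as $p_i$, and run until $x_i=p_i$. This happens in finite time, because the flow tends to $x^*$. In either case, store coordinate $i$ in the third slot. After the last coordinate, load the third slot.

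*Extending the box.* Given $p\in B$ and $s\ge0$, visit $p$ and apply $\mathsf{run}(s)$. Store each coordinate that has left its interval in the appropriate corner. This replaces $B$ by the smallest box containing $B$ and $\Phi_s(p)$.

Let $U$ be the union of all boxes obtained from $B_0$ by finitely many extensions. An extension that is available for one box is available for every larger box. So any two of these boxes lie in a third, and $U$ is a product of intervals. By construction, $\Phi_s(U)\subseteq U$. The closure of $U$ is thus an invariant box containing $x_0$, and so it contains $B(x_0)$.

Every point of $U$ can be visited. To lengthen a program by any amount, store its output, run, and load the output back. Lemma 7 completes the proof. ∎

Now let $f(x)=\frac12(x-x^*)^\top A(x-x^*)$, with $A$ positive definite. We call $A$ *irreducible* if the graph of its nonzero off-diagonal entries is connected. Put $J=I-\operatorname{diag}(A)^{-1}A$, and let $\rho$ be the spectral radius of the entrywise absolute value $|J|$.

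**Corollary 9.** *Consider overwrites with $n\ge4$, an irreducible $A$, and $x_0\ne x^*$. If $\rho\le1$, then $\mathcal F_n$ is bounded. If $\rho>1$, then $\mathcal F_n=\mathbb R^d$.*

*Proof.* Take $x^*=0$. Every invariant box contains $0$, so it has the form $\prod_i[-p_{i,-},p_{i,+}]$ with $p\in[0,\infty]^{2d}$. With the convention $0\cdot\infty=0$, condition (2) of Lemma 1 reads
$$p_{i,s}\ge\sum_{k:J_{ik}\ne0}|J_{ik}|\,p_{k,\;s\cdot\operatorname{sign}J_{ik}}\qquad(s=\pm).$$
Write this as $p\ge\widehat Jp$. Let $w>0$ be the Perron vector of $|J|$. Then $(w,w)$ is an eigenvector of $\widehat J$ with eigenvalue $\rho$. If $\rho\le1$, a large multiple of it defines a bounded invariant box containing $x_0$.

Suppose that $\rho>1$. The graph of $\widehat J$ is a double cover of the connected graph of $A$. If it were disconnected, one component would contain exactly one vertex $(i,s_i)$ for each $i$, and we would have $J_{ik}=s_is_k|J_{ik}|$. Then $\rho$ would be an eigenvalue of $J$. This is impossible, since $I-J$ is similar to a positive definite matrix.

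So $\widehat J$ is irreducible, with Perron root $\rho$. If one entry of $p$ is infinite, then $p\ge\widehat Jp$ makes them all infinite. If all are finite, multiplying by a positive left Perron vector gives $p=0$. The only invariant boxes are therefore $\{0\}$ and $\mathbb R^d$. ∎

For example, suppose that $A$ has unit diagonal and all other entries equal to $\beta\in(0,1)$. Then $\rho=(d-1)\beta$. Any correlation above $1/(d-1)$ gives the scheduler full control.

### 6.3 Racy Increments

The next lemma shows that strong convexity itself makes the system (2) unstable. In the proofs of this subsection we translate coordinates so that $x^*=0$.

**Lemma 10.** *Let $x^*=0$, and let $(a,b,\xi)$ solve (2) with $a(0)\ne b(0)$. Then the initially larger of $a,b$ tends to $+\infty$, and the other tends to $-\infty$. Moreover, $Q=-ab-\frac12\|\xi\|^2$ tends to $+\infty$.*

*Proof.* By strong convexity,
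$$\tfrac{d}{dt}(a-b)^2=(a-b)\big(\partial_jf(a,\xi)-\partial_jf(b,\xi)\big)\ge c(a-b)^2.$$
So $a-b$ keeps its sign and grows without bound.

Put $p=(a,\xi)$, $q=(b,\xi)$ and $N=\|p\|^2+\|q\|^2$. Then $N\to\infty$, and
$$\dot Q=\tfrac12\langle\nabla f(p),p\rangle+\tfrac12\langle\nabla f(q),q\rangle\ge\tfrac c2N,$$
$$\dot N=-\langle\nabla f(q),(a,2\xi)\rangle-\langle\nabla f(p),(b,2\xi)\rangle\le4L\|p\|\|q\|\le2LN.$$
Hence $Q-cN/(8L)$ has derivative at least $cN/4$, and tends to infinity. Eventually
$$-ab\ge Q\ge\frac c{8L}(a^2+b^2).$$
From then on $a$ and $b$ have opposite signs and comparable magnitudes. Since $|a-b|\to\infty$, both magnitudes tend to infinity. ∎

This lets us extend Theorem 3 to every objective and to decaying learning rates. The proof is deferred to the Appendix.

**Theorem 11.** *Consider racy increments, with $x_0\ne x^*$. There exist a coordinate $j$ and a number $\bar\alpha>0$, depending only on $f$, $x_0$ and $\sigma$, with the following property. For every non-increasing sequence of learning rates with $\alpha_0\le\bar\alpha$ and $\sum_k\alpha_k=\infty$, there is a three-thread schedule with $\tau_{\max}\le4$ under which the successive values $w_k$ written to $X[j]$ satisfy*
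$$\mathbb E\big[(w_k-x_j^*)^2+(w_{k+1}-x_j^*)^2\big]\longrightarrow\infty.$$

The scheduler can also use the instability to steer.

**Theorem 12.** *Consider racy increments.*

*(a) Let $n\ge3$, and let $S$ be a set of at most $n-2$ coordinates, in each of which $x_0$ differs from $x^*$. Then arbitrary values can be forced on $S$. In particular, $\mathcal F_{d+2}=\mathbb R^d$ if $x_0$ differs from $x^*$ in every coordinate.*

*(b) If $f$ is quadratic with an irreducible Hessian $A$, and $x_0\ne x^*$, then $\mathcal F_n=\mathbb R^d$ for every $n\ge4$.*

*Proof.* (a) Let $y_j$, for $j\in S$, be the targets. First save each coordinate of $S$ in its own slot. Then treat each $j\in S$ in turn, as follows.

Restore coordinate $j$ and save it again, so that both $x_j$ and the slot equal $b=x_0[j]\ne0$. If $y_j=b$, we are done with $j$. Otherwise, run until $a=x_j$ satisfies
$$0<|a-b|<|y_j-b|.$$
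Such a time exists, because $x_j$ moves continuously from $b$ and tends to $0$. Now $y_j$ lies outside the interval between $a$ and $b$. By Lemma 10, a cross brings one of them to $y_j$. Swap if necessary, so that the slot holds $y_j$.

When all of $S$ has been treated, run for any additional time and restore all slots. This program fits $|S|+2$ threads.

(b) The case $d=1$ follows from (a), so let $d\ge2$. Choose $j$ with $x_0[j]\ne0$, and let $e_1,\dots,e_d$ be the standard basis.

*Charging two slots.* As in (a), use a cross to produce two values for coordinate $j$, namely $h_+\ge H$ and $h_-\le-H$, where $H$ is as large as we wish. One is in a slot and the other is in the model. Save the latter in a second slot. A long run now brings the model arbitrarily close to $0$.

*Kicks.* Put $q=Ae_j-A_{jj}e_j$, which is nonzero by irreducibility. Given a real $u\neq0$, let $h$ be whichever of $h_+,h_-$ has the sign of $u$. Swap with its slot, apply $\mathsf{run}(u/h)$, and swap back.

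Suppose that $x$ is bounded and that the slot holds $h+O(1)$. The run then changes the model by $-uAe_j+O(1/H)$, and the second swap restores $x_j$. The net effect is
$$x\mapsto x-uq+O(1/H),$$
and the slot changes by $O(1)$. So any fixed number of such *kicks* can be performed, with errors that vanish as $H\to\infty$.

*Other directions.* Let $E_l=e_le_l^\top$. Using a third slot, we can save coordinate $l$, run, and restore. This applies the linear map
$$P_l(s)=E_l+(I-E_l)e^{-sA}.\tag{3}$$
Let $\mathcal G$ be the closed semigroup of affine maps generated by the maps $e^{-sA}$ and $P_l(s)$, for $s\ge0$, and by the translations along $q$. Let $V$ be the set of vectors $w$ such that $\mathcal G$ contains the translation by every real multiple of $w$. This is a linear subspace containing $q$.

Let $w\in V$ and $t\in\mathbb R$, and let $M(s)=I-sZ+O(s^2)$ be either $e^{-sA}$ or $P_l(s)$. Translate by $tw/s$, apply $M(s)$, and translate back. The result is
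$$x\mapsto M(s)x+\frac ts\big(M(s)-I\big)w,$$
which tends to $x\mapsto x-tZw$ as $s\to0$. Thus $Zw\in V$ for both $Z=A$ and $Z=(I-E_l)A$. Subtracting, we get $E_lAw\in V$ for every $l$.

Since $Aq\ne0$, some $e_l$ belongs to $V$. If $e_l\in V$ and $A_{il}\ne0$, then $e_i\in V$. By irreducibility, $V=\mathbb R^d$.

*Conclusion.* Given $y$ and $\epsilon$, fix a finite product of generators that sends $0$ to within $\epsilon/2$ of $y$. Choose $H$ large, and then make the run that follows the charging long. Executing the product now ends within $\epsilon$ of $y$. Finally, discard the two charged slots.

The long run may have any sufficiently large length, so every large duration is attained. We used one slot during the cross and at most three otherwise. Hence the program fits four threads. ∎

### 6.4 Two Threads

With only two threads, the scheduler can still move the model arbitrarily far on some problems.

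**Proposition 13.** *There are a strongly convex quadratic on $\mathbb R^3$ and a starting point for which $\mathcal F_2$ is unbounded under both non-atomic rules.*

*Proof.* Take $x^*=0$ and $x_0=e_1$. Under either rule, one slot implements the maps (3). Their limits include
$$E_l=\lim_{s\to\infty}P_l(s)\qquad\text{and}\qquad e^{-s(I-E_1)A}=\lim_{m\to\infty}P_1(s/m)^m.$$
The second map is gradient flow with $x_1$ held fixed. As $s\to\infty$, it sends $e_1$ to $A^{-1}e_1/(A^{-1})_{11}$. Following it by $E_2$, $e^{-tA}$ and $E_1$ gives $\gamma e_1$, where
$$\gamma=\frac{(A^{-1})_{21}}{(A^{-1})_{11}}\,(e^{-tA})_{12}.$$

Let $A$ have the orthogonal eigenvectors $(1,4,-5)$, $(3,-2,-1)$ and $(1,1,1)$, with eigenvalues $\lambda$, $1$ and $1/\lambda$. Take $t=\sqrt\lambda$. As $\lambda\to0$, the two factors of $\gamma$ tend to $4$ and $-1/3$. Fix $\lambda$ so that $|\gamma|>1$.

Repeating the cycle approximates $\gamma^me_1$ for any $m\ge1$. The final approximation of $E_1$ can have any large duration, so all these points are forceable. ∎

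## 7 A Condition That Restores Convergence

In the pipeline every iteration is short, but a write to $X[j]$ is always pending. This is the feature that must be excluded.

Under racy increments, a *busy period* of coordinate $i$ is a maximal time interval throughout which some thread has re-read $X[i]$ and not yet written it.

**Theorem 14.** *Consider racy increments with a constant learning rate $\alpha\le1/(2L)$ and horizon $\Lambda$. Suppose that $\tau_{\max}\le\tau$, and that every busy period overlaps at most $\tau$ iterations. Then*
$$\mathbb Ef(X_{\rm out})-f(x^*)\le e^{-2c\Lambda/(9\tau)}\big(f(x_0)-f(x^*)\big)+C\sqrt\alpha,$$
*where $C$ depends only on $f$, $x_0$, $\sigma$, $\Lambda$ and $\tau$.*

*Proof.* By Lemma 4 and smoothness, the noise contributes $O(\sqrt\alpha)$. So we may take exact gradients.

Each value written during a busy period equals the value at its start plus some increments from that period. Say that an increment *survives* if it is part of the last value written. The last writer's own increment survives.

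Let the diagonal matrix $D_k$ mark the surviving coordinates of $\Delta_k$, and put $z_k=x_0+\sum_{l<k}D_l\Delta_l$. This is the kind of sequence used in [15]. We have $X_{\rm out}=z_T$.

The values $v_k[i]$ and $z_k[i]$ differ only through iterations that overlap iteration $k$, or that overlap the busy period in progress when $v_k[i]$ is read. Hence $\|v_k-z_k\|=O(\alpha)$.

Let $l$ be the last writer of the busy period in which iteration $k$ writes $X[i]$. Any iteration numbered between $k$ and $l$ overlaps $k$, $l$, or that period. So $|k-l|\le3\tau+1\le4\tau$. Every $9\tau$ consecutive iterations therefore include a surviving increment for every coordinate.

It follows that $z_{k+9\tau}=z_k-\alpha D\nabla f(z_k)+O(\alpha^2)$ for some diagonal $D$ with $I\preceq D\preceq9\tau I$. Since $\|\nabla f(z)\|^2\ge2c(f(z)-f(x^*))$, we obtain
$$f(z_{k+9\tau})-f(x^*)\le(1-2c\alpha)\big(f(z_k)-f(x^*)\big)+O(\alpha^2).$$
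Apply this $\lfloor T/(9\tau)\rfloor$ times. The remaining iterations change $f$ by $O(\alpha)$. ∎

## 8 Discussion

**Learning Rates versus Atomicity.** With fetch&add, an iteration in progress hides only an increment, whose size shrinks with the learning rate. With plain writes it hides a model value. Two chains of such values can drift apart by an amount that does not shrink. This is why lowering the learning rate, which handles staleness in [1], does not help here.

**Why Can Racy SGD Work in Practice?** Our negative results concern worst-case schedules. Theorem 14 shows that, with bounded delays and small constant rates, they require sustained contention on some coordinate. One may expect this to be rare when threads spread their writes over many coordinates. We have not analyzed hardware schedules or sparse updates.

**Limitations and Open Questions.** The forcing theorems are qualitative, and the bounds on $1/\bar\alpha$ and $\tau$ that their proofs give can be exponential in the horizon. We have not characterized $\mathcal F_2$ or $\mathcal F_3$ in general. For racy increments on a non-quadratic objective, we do not know the least number of threads that gives full control.

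## Appendix A: Deferred Proofs

We use the discrete Gronwall inequality. If $u_k\le a+L\sum_{l<k}\beta_lu_l$ for all $k$, where $a\ge0$, $\beta_l\ge0$ and $\sum_l\beta_l\le\Lambda$, then $u_k\le ae^{L\Lambda}$.

### A.1 Proof of Lemma 4

Mark the execution with exact gradients by $\circ$. Since $v_k^\circ$ is a partial sum,
$$\|g_k^\circ\|\le\|\nabla f(x_0)\|+L\sum_{l<k}\alpha_l\|g_l^\circ\|.$$
Gronwall's inequality gives the first claim.

Write $\|\cdot\|_{\rm rms}$ for the root mean square norm, and let $\zeta_l=g_l-\nabla f(v_l)$. The matrices $D_l$ are deterministic and the $\zeta_l$ are martingale differences. Hence $\|\sum_l\alpha_lD_l\zeta_l\|_{\rm rms}\le\sigma\sqrt{\alpha\Lambda}$.

Any partial sum $z$ involving only indices below $k$ therefore satisfies
$$\|z-z^\circ\|_{\rm rms}\le\sigma\sqrt{\alpha\Lambda}+L\sum_{l<k}\alpha_l\|v_l-v_l^\circ\|_{\rm rms}.$$
Apply Gronwall's inequality to the views, followed by $z$. ∎

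### A.2 Proof of Lemma 5

We first show that
$$\sum_{l<k}\beta_lF_l(z(t_l))=z(t_k)-z(0)+O(\alpha).\tag{4}$$
Consider one period, with first rate $\beta$ and last rate $\beta'$. During it, $z(t)$ moves by $O(\beta)$. So its contribution to the sum differs from the corresponding integral of $\bar F(z(t))$ by $O(\beta^2+\beta-\beta')$.

The squares sum to at most $\alpha\Lambda$. The differences $\beta-\beta'$ vanish if the period is one, and otherwise sum to at most $\alpha$ by monotonicity. An incomplete last period contributes $O(\alpha)$. This proves (4).

Subtract (4) from the summed recursion. With $L'$ a common Lipschitz constant of the fields, we get
$$\|z_k-z(t_k)\|\le\|z_0-z(0)\|+O(\alpha)+\sum_{l<k}\|\eta_l\|+L'\sum_{l<k}\beta_l\|z_l-z(t_l)\|.$$
Gronwall's inequality finishes the proof. ∎

### A.3 Proof of Lemma 7

By Lemma 4 we may use exact gradients, so that $\|\Delta_k\|\le\alpha_kG$. Implicit constants depend on $f$, $x_0$ and the program.

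A slot is a *parked* thread, and its content is what that thread is about to write. Between moves, all other threads are idle. The iterations used for instantaneous moves are called *auxiliary*. We first describe these moves ignoring their increments.

**Overwrites.** A thread parks after line 3. At the start, one thread per slot reads $x_0$ and parks.

Let $P$ be parked with content $h$, and let $P'$ be idle. Interleave the writes of $P$ with the reads of a new iteration of $P'$. Thread $P'$ reads $X[i]$ just before $P$ writes it if $i\in S$, and just after otherwise. Afterwards the memory holds $h$ and $P$ is idle. Thread $P'$ is parked, with content equal to $x$ on $S$ and to $h$ elsewhere.

When $S$ contains all coordinates, this operation swaps $x$ and $h$. The operation for the complement of $S$, followed by a swap, is $\mathsf{load}(S)$. The sequence swap, $\mathsf{load}(S)$, swap is $\mathsf{store}(S)$.

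At the end of the program, an idle thread reads the model, all parked threads finish, and that thread writes last.

**Racy increments.** For $\mathsf{save}(j)$, an idle thread runs a new iteration until it has re-read $X[j]$, and parks. For $\mathsf{restore}$, the parked thread finishes its iteration. A swap is a save by the idle thread, followed by a restore of the older slot.

**Timed moves.** Fix a large even $K$. Timed moves are divided into *stretches*.

- A stretch of $\mathsf{run}$ consists of $K$ successive iterations by an idle thread.
- A stretch of $\mathsf{cross}$ is the pipeline of Section 5, run by the slot's thread, as iteration $0$, and two idle threads. Only iterations $1,\dots,K$ are started, and we stop just before $\mathsf{Write}_K$. The odd chain, which carries $a$, is then in memory. Iteration $K$ is parked on the even chain, which carries $b$. We count iterations $1$ and $K$ as auxiliary.

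After each stretch we swap every occupied slot twice, using auxiliary iterations. Up to their increments this changes nothing, but it completes all previously parked iterations. Hence $\tau_{\max}\le K+O(1)$.

A move of time $s$ receives as many stretches, with their swaps, as fit in total learning rate $(1-1/K)s$. For small $\alpha$, this leaves enough iterations for all instantaneous moves. The iterations left over at the end have total rate $O(1/K+K\alpha)$. We execute them sequentially and count them as auxiliary.

**Error.** Each stretch adds $O(1)$ auxiliary iterations. Except in the first stretch, their rates are at most each of the $K$ rates in the preceding stretch. So all auxiliary iterations together have total rate $O(1/K+K\alpha)$. Each of their increments is added to the model or to a slot once.

The other iterations of a run are Euler steps for the gradient flow.

During a cross, count each increment as applied to $(a,b,\xi)$ as soon as it is drawn. By (1), the non-auxiliary iterations alternate between two steps. One updates $(b,\xi)$ with the gradient at $(a,\xi)$, and the other updates $(a,\xi)$ with the gradient at $(b,\xi)$. The average of these two fields is (2). The actual views miss parts of $O(1)$ increments, which gives an error $O(\alpha\alpha_k)$ in iteration $k$.

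By Lemma 5, each timed move multiplies the incoming error by $O(1)$ and adds $O(1/K+K\alpha)$. The same holds for the instantaneous moves, which are linear maps. The final error is thus $O(1/K+K\alpha)$. Choose $K$ large, and then $\bar\alpha$ small. ∎

### A.4 Proof of Theorem 11

Take $x^*=0$, and choose $j$ with $\partial_jf(x_0)\ne0$.

**Separating the chains.** Perform $\mathsf{save}(j)$ as in A.3. Then repeat the following three iterations: an ordinary iteration, a swap, and another swap. This time we keep track of all increments.

The first two iterations update $(a,\xi)$ with the gradient at $(a,\xi)$. The third updates $(b,\xi)$ with the gradient at $(b,\xi)$. With exact gradients, the views are accurate to $O(\alpha)$ over any fixed horizon, so Lemma 5 applies with period three.

In the averaged system, $a-b$ starts at $0$ with derivative $-\frac13\partial_jf(x_0)\ne0$. Fix a small time $s_0>0$ at which $a\ne b$.

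At the end of the first period in which the total rate reaches $s_0$, switch to the pipeline, with the parked thread as iteration $0$. Keep the pipeline forever. The schedule uses three threads, and no iteration overlaps more than four others. From now on, indices refer to the pipeline, and $\alpha$ still denotes the largest rate of the whole run.

**A potential function.** Let $\xi_k$ denote the coordinates other than $j$, with all increments up to iteration $k$ applied. Define
$$Q_k=-w_kw_{k-1}-\tfrac12\|\xi_k\|^2,\qquad W_k=Q_k-\|\Delta_k\|^2-\tfrac12\|\Delta_{k-1}\|^2.$$

By Lemma 10, the solution of (2) started from the averaged state at time $s_0$ has $Q\ge3$ at some finite time $s_1$. Apply Lemmas 4 and 5 over the horizon $s_0+s_1+1$. They show that, if $\bar\alpha$ is small enough, there is an index $m\ge4$ with
$$\mathbb EW_{m-1}\ge2\qquad\text{and}\qquad\mathbb EW_m\ge2.$$
We also require $\bar\alpha\le1/(5L)$ and $10\sigma^2\bar\alpha\le c$.

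Let $k>m$, and put $p_k=(w_{k-1},\xi_{k-1})$. By (1),
$$Q_k-Q_{k-1}\ge-\langle\Delta_k,p_k\rangle-\tfrac12\|\Delta_k\|^2.$$
The vector $p_k-v_k$ is zero in the coordinates before $j$. It equals $\Delta_{k-1}$ in coordinate $j$, and $\Delta_{k-1}+\Delta_{k-2}$ in the coordinates after $j$. Hence
$$|\langle\Delta_k,p_k-v_k\rangle|\le\|\Delta_k\|^2+\tfrac12\|\Delta_{k-1}\|^2+\tfrac12\|\Delta_{k-2}\|^2.$$
Combining the last two displays with the definition of $W_k$ gives
$$W_k-W_{k-1}\ge-\langle\Delta_k,v_k\rangle-\tfrac52\|\Delta_k\|^2.$$

Take expectations, and use $\|\nabla f(v)\|^2\le L\langle\nabla f(v),v\rangle$ and $\langle\nabla f(v),v\rangle\ge c\|v\|^2$. Since $v_k[j]=w_{k-3}$, our conditions on $\bar\alpha$ yield
$$\mathbb EW_k-\mathbb EW_{k-1}\ge\frac c2\alpha_k\,\mathbb Ew_{k-3}^2-\frac c4\alpha_k.\tag{5}$$

**Growth.** Put $S_K=\sum_{k=m+1}^K\alpha_k$. We show by induction that $\mathbb EW_K\ge1+cS_K/4$ for all $K\ge m$. This holds for $K=m$.

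Let $K>m$. The rates are non-increasing, and $W_l\le\frac12(w_l^2+w_{l-1}^2)$ for every $l$. Therefore
$$\sum_{k=m+1}^K\alpha_k\,\mathbb Ew_{k-3}^2\ \ge\sum_{k=m+2}^K\alpha_k\,\mathbb E\,\frac{w_{k-3}^2+w_{k-4}^2}2\ \ge\sum_{k=m+2}^K\alpha_k\,\mathbb EW_{k-3}\ \ge\ S_K-\alpha.$$
The last step uses the induction hypothesis and $\mathbb EW_{m-1}\ge2$. Summing (5) now gives
$$\mathbb EW_K\ge2+\frac c2(S_K-\alpha)-\frac c4S_K\ge1+\frac c4S_K.$$

Since $S_K\to\infty$, we conclude that $\mathbb E[w_K^2+w_{K-1}^2]\ge2\,\mathbb EW_K\to\infty$. ∎
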